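# How Many Enumerative Intersection Cuts Does a 0–1 Program Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

An enumerative intersection cut of depth $k$ follows each edge of a cone up to the $k$th extended facet of the octahedron circumscribing the unit hypercube. We determine, up to a factor $2^{O(n)}$, the worst-case number of such cuts needed to prove a 0–1 program in $n$ variables infeasible. A cut may come from any simplicial cone that contains the current relaxation, lies in the affine space given by the equations of the program, and has its apex inside the octahedron. For $k=2^{n-t}$ with $t\ge2$, the number is

$$2^{\pm O(n)}\left(\min\left\{\frac{t}{\ln t},\ \frac{n}{\ln n\,\ln\ln n}\right\}\right)^{n/2}.$$

The lower bound also holds for cuts taken from optimal simplex bases. Thus $n^{n/2-o(n)}$ cuts may be necessary even if $2^{n-n/\ln\ln n}$ facets are enumerated on every edge, and more than $2^n$ cuts may be necessary even if a small constant fraction of all facets is enumerated.

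## 1 Introduction

Intersection cuts are among the oldest cutting planes for 0–1 programming. Balas [2] derived them from the sphere circumscribing the hypercube, and Balas, Bowman, Glover and Sommer [4] replaced the sphere by an octahedron. Burdet [9] and Glover [17] observed that the cut can be pushed beyond the octahedron, provided the 0–1 points on the facets that are crossed are checked separately. The required ranking of facets was studied by Balas [3], and later by Balas, Ceria, Dawande, Margot and Pataki [5], who turned it into the heuristic OCTANE.

In [5, Example 3.9] it is argued that these *enumerative* cuts must stay shallow, because an edge meets large groups of facets at a single point. This is an argument about the cost of one cut. It leaves open whether a faster enumeration, or an implicit way of checking whole groups of points, would make the cuts effective.

In this paper we show that, in the worst case, it would not. We charge nothing for the enumeration and allow it to cover $2^{n-n/\ln\ln n}$ points on each edge. There are programs with coefficients $\pm1,\pm2$ that still need $n^{n/2-o(n)}$ cuts, although two Chvátal–Gomory cuts solve them. When cones other than those of simplex bases are admitted, we also prove an upper bound that matches within a factor $2^{O(n)}$, for every number of equations and every depth up to $2^{n-2}$.

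Earlier quantitative work on intersection cuts deals, for instance, with the depth of a single cut [21] or with the approximation of a corner polyhedron [1]. We know of no previous estimate of the length of a shortest proof by enumerative cuts. Exponential lower bounds are classical for Chvátal–Gomory cuts [10], and a tight example with $2^n-1$ cuts is known for the lexicographic method of [11]. Our bounds are of a higher order. Nothing like them can hold for cuts from variable disjunctions, of which $O(2^n)$ always suffice by a result of Dash (see [7, Theorem 2.1]).

Section 2 defines the cuts and states the main result. Section 3 proves the lower bound, and Section 4 the upper bound. In Section 5 we show that if the cones may ignore the equations, then for $k\le 2^{n/1000}$ the answer drops to $2^{\Theta(n)}$.

## 2 Basic definitions and results

As in [5], we center the hypercube and the octahedron at the origin:

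$$K=[-\tfrac12,\tfrac12]^n,\qquad K^*=\{x:\|x\|_1\le \tfrac n2\}=\{x:\delta x\le \tfrac n2\ \ \forall\,\delta\in\{\pm1\}^n\}.$$

The 0–1 points become the vertices $\delta/2$ of $K$, and all other points of $K$ lie in $\operatorname{int}K^*$. We write $e_j$ for the unit vectors, $\mathbf 1$ for the vector of all ones, and

$$\nu(x)=|\{\delta\in\{\pm1\}^n:\delta x>n/2\}|$$

for the number of facets violated by $x$. The letters $c,C$ denote positive absolute constants that may change from line to line. Probabilities refer to a uniformly random $\delta\in\{\pm1\}^n$.

A *program with $m$ equations*, $0\le m<n$, consists of an affine space $H=\{x:Ax=b\}$ with $A$ of rank $m$, and a polytope $P\subseteq K\cap H$. We put $E=\ker A$ and $d=n-m$. The program is *infeasible* if $P$ contains no vertex of $K$. Proving that a solution of value $z^*$ minimizes an integral objective reduces to this case: one adds the constraint that the objective is at most $z^*-1$.

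A half line $v+\lambda r$ with $v\in\operatorname{int}K^*$ and $r\ne0$ meets the extended facet $\delta x=n/2$ exactly when $\delta r>0$. At most half of the $\delta$ are orthogonal to $r$, so at least $2^{n-2}$ facets are met. Throughout, $1\le k\le 2^{n-2}$.

**Definition 2.1** *Let $Q\subseteq H$ be a polytope.*

1. *The cone $v+\operatorname{cone}(r^1,\dots,r^d)$ is* admissible *for $Q$ if it contains $Q$, its apex $v$ lies in $H\cap\operatorname{int}K^*$, and $r^1,\dots,r^d$ is a basis of $E$.*
2. *Choose $k_1,\dots,k_d\in\{1,\dots,k\}$. Let $\lambda_i$ be the $k_i$th smallest value of $\lambda$, counted with multiplicity, at which $v+\lambda r^i$ meets an extended facet. Writing the points of $H$ as $v+\sum_i\mu_ir^i$, we call $\sum_i\mu_i/\lambda_i\ge1$ a* cut of depth at most $k$. *Its* simplex *is the convex hull of $v$ and the points $v+\lambda_ir^i$.*
3. *A* refutation *of $P$ is a sequence of such cuts that makes $P$ empty, each taken from a cone admissible for the polytope left by the preceding ones.*

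The cones of simplex bases at fractional vertices are admissible, so the definition includes the cuts of [5, Theorem 2.2]. The case $k=1$ is the octahedral cut of [4].

Note that $\nu(v+\lambda r^i)$ counts the facets met strictly before the value $\lambda$. Hence:

$$\text{every vertex } y \text{ of the simplex has } \nu(y)<k; \tag{2.1}$$

$$\text{if } k_i=k \text{ and } \nu(v+r^i)<k, \text{ then } \lambda_i\ge1. \tag{2.2}$$

**Example 2.2** Let $n=3$ and let $P$ be the hexagon $K\cap\{x_1+x_2+x_3=0\}$. The edges at $v=(\frac12,-\frac12,0)$ have directions $(0,1,-1)$ and $(-1,0,1)$. Each meets one facet at $\lambda=\frac34$ and another at $\lambda=\frac54$. With $k_1=k_2=1$ the cut is $x_1-x_2\le\frac14$. With $k_1=k_2=2$ it is $x_1-x_2\le-\frac14$, and this cut together with its counterpart at $-v$ refutes $P$. □

Let $N(n,m,k)$ be the supremum, over all infeasible programs with $n$ variables and $m$ equations, of the length of a shortest refutation. Let $N(n,k)=\max_mN(n,m,k)$. Define

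$$t=n-\log_2k\in[2,n],\qquad s=s(m)=1+\frac{m}{\ln(en/m)+n/t},\qquad s(0)=1.$$

**Theorem 2.3** *For $0\le m<n$ and $1\le k\le2^{n-2}$,*

$$c^n\,s^{(n-m)/2}\ \le\ N(n,m,k)\ \le\ C^n\,s^{(n-m)/2}.$$

**Corollary 2.4** *Uniformly for $n\ge16$ and $1\le k\le 2^{n-2}$,*

$$N(n,k)^{2/n}=\Theta\left(\min\left\{\frac t{\ln t},\ \frac n{\ln n\,\ln\ln n}\right\}\right).$$

The second term is the minimum whenever $t\ge n/\ln\ln n$. In that whole range, enumeration changes the worst case by at most a factor $2^{O(n)}$. Moreover, for every $B$ there is a $\gamma>0$ such that $N(n,k)\ge B^n$ for all large $n$ and all $k\le\gamma2^n$.

Both bounds rely on a description of the region $\nu<k$ by the norms

$$\|y\|_{(\tau)}=\min\{\|y'\|_1+\tau\|y''\|_2:\ y=y'+y''\},\qquad\tau>0.$$

**Theorem 2.5** (Montgomery-Smith [20]) *There is a constant $C_0$ such that for all $y\neq0$ and $\tau>0$,*

$$\Pr\big(\delta y>\|y\|_{(\tau)}\big)\le e^{-\tau^2/2},\qquad \Pr\big(\delta y>\|y\|_{(\tau)}/C_0\big)\ge e^{-C_0\tau^2}/C_0.$$

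## 3 The lower bound

A point removed by a cut lies in the simplex of that cut, so the simplices of a refutation cover $P$. We compare volumes, as in the classical use of Hadamard's inequality for simplicial covers of the cube (see [8]). In the full space this gives nothing, since $K^*$ contains simplices of larger volume than $K$. We therefore pass to a subspace that stays away from the long directions of the region $\nu<k$.

### 3.1 Choosing the equations

For the octahedron itself, such subspaces are due to Kashin [19] and to Garnaev and Gluskin [16]. We adapt their derivation from the restricted isometry property given in [6]. The following statement combines two standard estimates for random sign matrices, [15, Theorem 9.2] and [24, Theorem 4.4.5].

**Theorem 3.1** *There are constants $c_1,C_1>0$ with the following property. For integers $m\le n$ and $1\le q\le c_1m/\ln(en/m)$, there is a matrix $B\in\{\pm1\}^{m\times n}$ such that $\Phi=B/\sqrt m$ has operator norm at most $C_1\sqrt{n/m}$, and $\frac12\|u\|_2\le\|\Phi u\|_2\le\frac32\|u\|_2$ for all $u$ with at most $q$ nonzero components.* □

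**Lemma 3.2** *There is a constant $s_0$ such that for all $1\le m<n$ there is a matrix $A\in\{\pm1,\pm2\}^{m\times n}$ of rank $m$, with positive odd row sums, for which the following holds. For every $k$ with $s\ge s_0$,*

$$Ay=0\ \text{ and }\ \nu(y)<k\quad\Longrightarrow\quad\|y\|_2\le Cn/\sqrt s.$$

**Proof** Put $L=\ln(en/m)$. We first find a sign matrix $B$ such that

$$\|y\|_2\le C\Big(\sqrt{L/m}+\tau^{-1}\sqrt{n/m}\Big)\|y\|_{(\tau)}\qquad(y\in\ker B,\ \tau>0). \tag{3.1}$$

If $c_1m<L$, any $B$ will do, because $\|y\|_2\le\max\{1,1/\tau\}\|y\|_{(\tau)}$. Otherwise apply Theorem 3.1 with $q=\lfloor c_1m/L\rfloor$.

Split a vector $u$ into blocks $u^0,u^1,\dots$ of $q$ components, in order of decreasing absolute value. Since $\|u^j\|_2\le\|u^{j-1}\|_1/\sqrt q$, we have $\sum_{j\ge1}\|u^j\|_2\le\|u\|_1/\sqrt q$. Also

$$\|u^0\|_2\le2\|\Phi u^0\|_2\le2\|\Phi u\|_2+3\sum_{j\ge1}\|u^j\|_2.$$

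Hence $\|u\|_2\le2\|\Phi u\|_2+4\|u\|_1/\sqrt q$. If $y=y'+y''\in\ker B$, then $\Phi y'=-\Phi y''$, and taking $u=y'$ gives

$$\|y\|_2\le4\|y'\|_1/\sqrt q+(2C_1+1)\sqrt{n/m}\,\|y''\|_2.$$

This proves (3.1).

We obtain $A$ from $B$ in three steps. First, replace redundant rows by other sign vectors until the rank is $m$; this only shrinks the kernel. Second, if $n$ is even, double the first column; this preserves (3.1) with $2C$ in place of $C$. The row sums are now odd. Third, negate the rows whose sum is negative.

Since $s\le1+t$, a large enough $s_0$ ensures that $s\ge2$ and $e^{-t/2}/C_0\ge2^{-t}$. Take $\tau^2=t/(2C_0)$. If $\nu(y)<k$, then $\Pr(\delta y>n/2)<2^{-t}$, so Theorem 2.5 gives $\|y\|_{(\tau)}\le C_0n/2$. If also $Ay=0$, then (3.1) yields

$$\|y\|_2\le Cn\sqrt{\frac{L+n/t}{m}}=\frac{Cn}{\sqrt{s-1}},$$

and $s-1\ge s/2$. □

### 3.2 Counting the cuts

With this matrix, let

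$$P_A=\{x\in K:Ax=0\}.$$

Every component of $A\delta$ is odd, so $P_A$ is infeasible. In 0–1 variables each equation has integer coefficients and a fractional right-hand side, and rounding one equation both ways already gives a contradiction. The program combines Jeroslow's parity example [18] with the shape of the market split problems of Cornuéjols and Dawande [12].

**Theorem 3.3** *For every $k\le2^{n-2}$, every refutation of $P_A$ by cuts of depth at most $k$, with $H=\ker A$, has at least $c^ns^{d/2}$ cuts.*

**Proof** If $s<s_0$, the claim holds for small $c$ because $P_A\ne\emptyset$. Otherwise, by (2.1) and Lemma 3.2, the simplex $T$ of any cut has edges of length at most $2Cn/\sqrt s$. Hadamard's inequality and $n^d/d!\le e^n$ give

$$\operatorname{vol}_d(T)\le\frac{(2Cn/\sqrt s)^d}{d!}\le(2C)^de^ns^{-d/2}. \tag{3.2}$$

By Vaaler's theorem [23], the section of $K$ by any $d$-dimensional linear subspace has $d$-dimensional volume at least 1. Since the simplices cover $P_A$, the bound follows. □

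This proves the lower bound of Theorem 2.3, the case $m=0$ being trivial. The same bound applies to the usual cutting plane algorithm on a feasible, full-dimensional program in inequality form.

**Corollary 3.4** *For $A$ as in Lemma 3.2, consider*

$$\min\{\mathbf 1Ax:\ Ax\ge0,\ x\in\{\pm\tfrac12\}^n\}.$$

*This program is feasible, its value is at least $m/2$, and its LP-relaxation has value 0. Suppose we repeatedly choose any optimal basis and add a cut of depth at most $k$ from its cone in $\mathbb R^n$. Then at least $c^ns^{(n-m)/2}$ cuts are added before the LP value becomes positive.*

**Proof** The point $\mathbf 1/2$ is feasible, and the bound $m/2$ follows from parity. The optimal face of the relaxation is $P_A$. As before, we may assume $s\ge s_0$.

We view an optimal basis as $n$ independent tight constraints that support an optimal dual solution. Suppose that the cuts added so far, restricted to $E$, come from admissible cones in $E$, and that their number times the right side of (3.2) is less than 1. Then the LP value is still 0, and the optimal face has positive volume in $E$. Every constraint with a positive dual multiplier is therefore tight on all of $E$.

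This excludes the bounds on the variables, which are slack at 0. It also excludes the cuts, each of which is violated at a point of $E$. Only rows of $A$ remain, and since they are independent, each has multiplier 1. Thus all $m$ rows belong to the basis.

The $d$ edges of the cone along which these rows stay tight form a cone in $E$ that is admissible for the optimal face. The new cut, restricted to $E$, is a cut from that cone. The claim follows by induction. □

## 4 The upper bound

We now show that the volume bound can be attained. There are two difficulties. Every subspace must be shown to contain large simplices suitable for cuts. And a covering by such simplices is not enough, since each must sit at the apex of a cone containing the entire current polytope.

Write $\|y\|_*=\|y\|_{(\sqrt{2t})}$, so that $\|y\|_*\le\|y\|_1$.

**Lemma 4.1** *Let $\mu=(\mu_i)$ be a system of affine coordinates on $H$ that is nonnegative on $Q$. Let $T=\{\mu\ge0,\ \sum_i\mu_i\le M\}$ with $M>0$. Suppose that the vertex $\mu=0$ of $T$ lies in $\operatorname{int}K^*$, and that the other vertices $y$ satisfy $\|y\|_*\le n/2$. Then one cut of depth at most $k$ makes $\sum_i\mu_i\ge M$ valid for $Q$.*

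**Proof** The cone $\mu\ge0$ is admissible. By Theorem 2.5, $\|y\|_*\le n/2$ implies $\nu(y)\le2^ne^{-t}<k$. Take all $k_i=k$ and apply (2.2). □

### 4.1 A basis of large volume

We use two known results. The first is the lower bound of Garnaev and Gluskin [16]; see also [14, Theorem 1.1]. The second is the Bourgain–Tzafriri restricted invertibility theorem, in the form proved by Spielman and Srivastava [22].

**Theorem 4.2**

*(1) If $1\le m<q$, every subspace of $\mathbb R^q$ of codimension at most $m$ contains an $x$ with $\|x\|_1=1$ and $\|x\|_2\ge c\min\{1,\sqrt{\ln(eq/m)/m}\}$.*

*(2) If $\Pi$ is an orthogonal projection of rank $r$ in $\mathbb R^n$, there is a set $J$ of $\lfloor r/4\rfloor$ coordinates such that $\|\Pi x\|_2\ge\frac12\sqrt{r/n}\,\|x\|_2$ for all $x$ supported on $J$.* □

Let $\det(b_1,\dots,b_p)$ denote the $p$-dimensional volume of the parallelepiped spanned by the $b_j$, with value 1 if $p=0$. Let $B_1$ be the unit ball of $\|\cdot\|_1$.

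If $\Pi$ is the orthogonal projection onto a subspace $F$ of dimension $p$, the Cauchy–Binet formula gives $\sum_{|J|=p}\det(\Pi e_j:j\in J)^2=1$. So for some $J$,

$$\det(\Pi e_j:j\in J)\ge2^{-n/2}. \tag{4.1}$$

This determinant is also the Jacobian of the coordinate projection $F\to\mathbb R^J$, which does not increase the $\ell_1$ norm. Hence

$$\operatorname{vol}_p(F\cap B_1)\le2^{n/2}\,2^p/p!. \tag{4.2}$$

**Lemma 4.3** *Let $F\subseteq\mathbb R^n$ be a subspace of codimension $m$, $1\le m\le n$, and let $p=n-m$. Then $F$ has a basis $b_1,\dots,b_p$ such that*

*(1) $\|b_j\|_*\le1$ for all $j$;*

*(2) $\|\theta\|_\infty\le\|\sum_j\theta_jb_j\|_1\le2n\|\theta\|_\infty$ for all $\theta\in\mathbb R^p$;*

*(3) $\det(b_1,\dots,b_p)\ge c^ns(m)^{-p/2}$.*

**Proof** Assume $p\ge1$, and let $\Pi$ be the orthogonal projection onto $F$. Put $\pi_i=\|e_i-\Pi e_i\|_2$ and $\gamma_i=(1+\sqrt{2t}\,\pi_i)^{-1}$. As in Auerbach's lemma, choose $b_1,\dots,b_p$ of maximum determinant $V$ from the compact set

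$$(F\cap B_1)\cup\{\gamma_i\Pi e_i:1\le i\le n\}.$$

Statement (1) follows from $\Pi e_i=e_i+(\Pi e_i-e_i)$.

If $u=\sum_j\theta_jb_j\in B_1$, then replacing $b_j$ by $u$ multiplies the determinant by $|\theta_j|$, so $|\theta_j|\le1$. This is the left inequality in (2). For the right one, let $\|\theta\|_\infty\le1$. The $b_j$ in $B_1$ contribute at most $n$ to the $\ell_1$ norm. The others contribute the projection of a vector in $[-1,1]^n$, which has $\ell_2$ norm at most $\sqrt n$ and hence $\ell_1$ norm at most $n$.

For (3), put $L=\ln(en/m)$, $s_1=1+mt/n$ and $s_2=1+m/L$. Since $s(m)\ge\frac12\min\{s_1,s_2\}$, it suffices to prove $V\ge c^ns_i^{-p/2}$ for $i=1,2$.

*First bound.* Take $J$ from (4.1). Since $\sum_i\pi_i^2=m$, the inequality of arithmetic and geometric means gives

$$\prod_{j\in J}\gamma_j^{-2}\le2^p\Big(1+\frac{2tm}p\Big)^p\le\Big(\frac{4n}p\Big)^ps_1^p\le(4e)^ns_1^p.$$

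So the vectors $\gamma_j\Pi e_j$, $j\in J$, have determinant at least $c^ns_1^{-p/2}$.

*Second bound.* Choose vectors in $F\cap B_1$ one at a time, each as far as possible from the span of its predecessors. When $r$ vectors remain to be chosen, let $\Pi_r$ project onto the orthogonal complement of that span in $F$. Put $\omega_r=\max\{\|\Pi_rx\|_2:x\in F\cap B_1\}$. Then $V\ge\prod_{r=1}^p\omega_r$.

*Case 1* $r\ge12\sqrt{nm}$. Take $J$ from Theorem 4.2(2) for $\Pi_r$. Its size $q$ satisfies $q\ge2\sqrt{nm}>m$, so $\ln(eq/m)\ge L/2$. Applying Theorem 4.2(1) to $F\cap\mathbb R^J$, we get

$$\omega_r\ge c\sqrt{r/n}\;s_2^{-1/2}.$$

*Case 2* $r<12\sqrt{nm}$. Any vector of $\ell_1$ norm 1 in the range of $\Pi_r$ shows that $\omega_r\ge n^{-1/2}$. Since $n/s_2\le nL/m\le e^{2L}$, we get

$$\omega_r\ge e^{-L}s_2^{-1/2}.$$

Now $\prod_{r=1}^n(r/n)\ge e^{-n}$ and $L\sqrt{nm}\le2n$. Multiplying the estimates yields $V\ge c^ns_2^{-p/2}$. □

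### 4.2 A sweeping algorithm

Let $\sigma_\delta(x)=n/2-\delta x$. For $x\in K$, this is the $\ell_1$ distance from $x$ to the vertex $\delta/2$. Note that

$$\sigma_\delta(x)\ge\rho\ \text{ for all }\delta\quad\Longleftrightarrow\quad\|x\|_1\le n/2-\rho. \tag{4.3}$$

We first enforce (4.3) with $\rho=\rho_0:=1/(250n^2)$, and then repeatedly double $\rho$. The first step is what makes the bound independent of the numerical data.

**Lemma 4.4** *If the polytope $Q\subseteq K\cap H$ does not contain $\delta/2$, then at most one cut makes $\sigma_\delta\ge\rho_0$ valid.*

**Proof** Write $\sigma=\sigma_\delta$. Let $x^0$ minimize $\sigma$ on $Q$; we may assume that $0<\sigma(x^0)<\rho_0$. If $\|x-\delta/2\|_2\le\frac12$, then $\|x\|_1=n/2-\sigma(x)$. So a simplex lies in $\operatorname{int}K^*$ if it lies in this ball and $\sigma$ is positive on it. We construct such a simplex and apply Lemma 4.1.

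*Case 1* $\sigma<2\rho_0$ on $Q$. Then $Q$ has diameter at most $4\rho_0$. Take orthonormal coordinates on $H$ in which $\sigma$ is a nondecreasing function of the last coordinate alone. Let $\mu_j$ be the $j$th coordinate minus its minimum over $Q$, and let $M=5n\rho_0$.

Then $\sum_j\mu_j<M$ on $Q$, so $Q\subseteq T$. On $T$ we have $\sigma\ge\sigma(x^0)>0$ and $\|x-\delta/2\|_2\le2\rho_0+2M<\frac12$. The cut removes all of $Q$.

*Case 2* $\sigma\ge2\rho_0$ somewhere on $Q$. Choose $x^1\in Q$ with $\sigma(x^1)=\sigma(x^0)+\rho_0$; then $\|x^1-x^0\|_1\le3\rho_0$. With an orthonormal basis $u_1,\dots,u_{d-1}$ of $E\cap\delta^\perp$, write

$$x=x^0+w(x^1-x^0)+\rho_0\sum_jy_ju_j,\qquad\text{so that}\quad\sigma(x)=\sigma(x^0)+w\rho_0.$$

On $Q$ we have $w\ge0$ and $\|x-x^0\|_1\le(2+w)\rho_0$, and hence $|y_j|\le4(1+w)$. Take $\mu_0=w$, $\mu_j=y_j+4(1+w)$ and $M=17n$.

On $T$ we have $0\le w\le M$ and $|y_j|\le4(1+M)$. Thus $\sigma>0$ on $T$, and

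$$\|x-\delta/2\|_2\le\rho_0\big(1+3M+4(1+M)\sqrt n\big)\le124n^2\rho_0<\tfrac12.$$

Points of $Q$ with $w\le1$ have $\sum_j\mu_j\le1+16(d-1)<M$, so the cut removes them. □

The doubling step uses the familiar lifting of a Voronoi diagram to the tangent planes of a paraboloid [13]. We lower these planes in turn, each by a cut from the cone formed by $d$ of its neighbors.

**Lemma 4.5** *Let $\rho_0\le\rho\le n/2$, and suppose that (4.3) holds on the polytope $Q\subseteq K\cap H$. For any $\delta$, at most $C^ns^{d/2}$ cuts make $\sigma_\delta\ge2\rho$ valid.*

**Proof** Write $\sigma=\sigma_\delta$. We may assume that some $x^*\in Q$ has $\sigma(x^*)<2\rho$.

*Step 1: a height function.* We find an affine function $f$ on $H$ and a vector $b_0\in E$ such that

- $f(x+b_0)=f(x)+1$ and $\|b_0\|_1\le6\rho$;
- on $Q$, the function $f$ is at most 2 and varies by at most $n/\rho$;
- $f\ge1$ at all points of $Q$ with $\sigma<2\rho$;
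- the set $D=\{x\in Q:f(x)\ge0\}$ has $\ell_1$ diameter at most $6\rho$.

If some $x'\in Q$ has $\sigma(x')=3\rho$, take $f=3-\sigma/\rho$ and $b_0=(x^*-x')/f(x^*)$. Otherwise $\sigma<3\rho$ on $Q$, so $Q$ itself has $\ell_1$ diameter at most $6\rho$. In that case take any $b_0\in E$ with $\|b_0\|_1=6\rho$, let $\zeta$ be its sign vector, and put

$$f(x)=2+\Big(\zeta x-\max_{x'\in Q}\zeta x'\Big)\Big/(6\rho).$$

Then $1\le f\le2$ on $Q$. In both cases it suffices to make $f<1$ valid.

*Step 2: coordinates.* Let $F\subset E$ be the space of directions along which $f$ is constant. It has dimension $p=d-1$ and codimension $m+1$ in $\mathbb R^n$. Take a basis $b_1,\dots,b_p$ of $F$ from Lemma 4.3, put $a=\rho/(10n)$, and write the points of $H$ as

$$x=x^*+(w-f(x^*))\,b_0+u,\qquad u=a\sum_{j=1}^py_jb_j.$$

Thus $w=f(x)$. By Step 1, $\|u\|_1\le7n$ on $Q$ and $\|u\|_1\le18\rho$ on $D$. By Lemma 4.3(2), on $Q$ we have

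$$\|y\|_\infty\le Y:=7n/a,\qquad\text{where }140n\le Y\le Cn^4.$$

The *cell* of $z\in\mathbb Z^p$ is the set of points with $\|y-z\|_\infty\le\frac12$. Let $Z$ be the set of $z$ whose cells meet $D$. In the variable $u$, these cells are nonoverlapping parallelepipeds of volume $a^p\det(b_1,\dots,b_p)$. By Lemma 4.3(2), they lie in $F\cap19\rho B_1$.

We have $s(m+1)\le4s(m)$: indeed $s(1)\le2$, and for $m\ge1$ the numerator in the definition of $s$ at most doubles, while the denominator is at most halved. So (4.2) and Lemma 4.3(3) give

$$|Z|\le\frac{2^{n/2}(380n)^p}{p!\,\det(b_1,\dots,b_p)}\le C^ns^{d/2}. \tag{4.4}$$

*Step 3: the sweep.* Put $\varepsilon=1/(2nY^2)$ and define

$$h_z(x)=w+\varepsilon\big(zy-\tfrac12\|z\|_2^2\big),\qquad h=\max_{z\in\mathbb Z^p}h_z.$$

The expression in parentheses equals $\frac12\|y\|_2^2-\frac12\|y-z\|_2^2$. Hence $h=h_z$ on the cell of $z$, and $w\le h\le w+\frac14$ on $Q$. In particular, $h\le3$ is valid initially.

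> **Algorithm Sweep**
> Set $\beta=3$.
> **while** ($\beta\ge1$)
>   **for** (all $z\in Z$)
>     **if** (some point $\hat x$ of the current polytope lies in the cell of $z$ and has $h_z(\hat x)>\beta-\varepsilon$)
>       Add a cut that makes $h_z\le\beta-\varepsilon$ valid.
>   **end for**
>   Set $\beta=\beta-\varepsilon$.
> **end while**

Step 4 shows that the required cut exists whenever $h\le\beta$ is valid. Granting this, the inequality $h\le\beta$ remains valid from one pass to the next. For a point of $Q$ with $h>\beta-\varepsilon$ has $w>0$, so it lies in the cell of some $z\in Z$, and it cannot survive the treatment of that $z$.

At termination, $f\le h\le\beta<1$. There are at most $2/\varepsilon+1=O(n^9)$ passes, so (4.4) gives the claimed number of cuts.

*Step 4: the cut.* Use the affine coordinates $\alpha=(\beta-h_z)/\varepsilon$ and $\eta=y-z$ on $H$. The $d$ valid inequalities $h_{z+e_j}\le\beta$ $(1\le j\le p)$ and $h_{z-\mathbf 1}\le\beta$ read

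$$\mu_j:=\alpha+\tfrac12-\eta_j\ge0,\qquad\mu_0:=\alpha+\tfrac p2+\sum_j\eta_j\ge0.$$

Since $\sum_{j=0}^p\mu_j=d\alpha+p$, the $\mu_j$ are affine coordinates too. The desired inequality $\alpha\ge1$ is $\sum_j\mu_j\ge M:=d+p$. The vertices of the simplex $T$ of Lemma 4.1 are

$$(\alpha,\eta)=\Big(-\tfrac pd,\ \big(\tfrac12-\tfrac pd\big)\mathbf 1\Big),\qquad\big(1,\ \tfrac32\mathbf 1\big),\qquad\big(1,\ \tfrac32\mathbf 1-Me_j\big)\quad(1\le j\le p),$$

the first being the apex.

At $\hat x$ we have $0\le\alpha<1$ and $\|\eta\|_\infty\le\frac12$. So in passing from $\hat x$ to a vertex, $|\Delta\alpha|\le2$, and $\Delta\eta$ is either $\theta$ or $\theta-Me_j$ with $\|\theta\|_\infty\le2$. As $\|\Delta\eta\|_1\le4n$ and $\|z\|_\infty\le Y+\frac12$,

$$|\Delta w|=\varepsilon\,|\Delta\alpha+z\,\Delta\eta|\le8nY\varepsilon=4/Y\le1/35.$$

The vertex therefore differs from $\hat x$ by at most three terms, which satisfy

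$$\|\Delta w\,b_0\|_1\le\frac\rho5,\qquad\Big\|a\sum_j\theta_jb_j\Big\|_1\le\frac{2\rho}5,\qquad\|aMb_j\|_*\le\frac\rho5.$$

The last term is absent for the apex. Since $\|\hat x\|_1\le n/2-\rho$, the apex lies in $\operatorname{int}K^*$, and all vertices have $\|\cdot\|_*\le n/2$. Lemma 4.1 supplies the cut. □

**Proof of the upper bound in Theorem 2.3** Apply Lemma 4.4 to every $\delta$. After at most $2^n$ cuts, (4.3) holds with $\rho=\rho_0$. Applying Lemma 4.5 to every $\delta$ doubles $\rho$. After $O(\log n)$ doublings we have $\rho>n/2$, and the polytope is empty. □

### 4.3 The worst number of equations

**Proof of Corollary 2.4** Put $\kappa_1=t/\ln t$, $\kappa_2=n/(\ln n\,\ln\ln n)$ and $\xi=m/n$. By Theorem 2.3 we must estimate $\max_ms^{1-\xi}$. We have $\kappa_1\ge\sqrt t$, and we may assume $n$ so large that $\kappa_2\ge\sqrt n$.

First we use $s\le1+\xi t$. If $\xi\le1/\ln t$, then $s\le2\kappa_1$. Otherwise $\xi t\ge\sqrt t$, and $s^{1-\xi}\le2\xi t\cdot t^{-\xi/2}\le2\kappa_1$.

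Next we use $s\le1+n\xi/\ln(e/\xi)$, and write $\xi=u/\ln n$. If $u\le1$, then $s\le2\kappa_2$. Otherwise $1<u<\ln n$, and

$$u\ln(e/\xi)\ge(1+\ln u)(1+\ln\ln n-\ln u)\ge\ln\ln n.$$

Hence $s\le2u^2\kappa_2$ and $s^{1-\xi}\le2u^2e^{-u/2}\kappa_2=O(\kappa_2)$.

For the lower estimate we may assume $t\ge8$, since $s\ge1$. Take $m=\lceil n/\ln t\rceil<n$. Then $\ln(en/m)\le2\ln\ln n$, so $s\ge\frac14\min\{\kappa_1,\kappa_2\}$. Also $s^\xi\le(1+t)^{2/\ln t}\le e^4$. □

## 5 Cones in the full space

Any program can be treated as one without equations by taking $H=\mathbb R^n$. Theorem 2.3 then gives a refutation with $2^{O(n)}$ cuts. The superexponential bound is thus a property of cones that respect the equations, as those of the simplex method do. We now show that the number of cuts remains exponential without this requirement. Since volume is of no use here, we count points instead.

**Lemma 5.1** *Let $n\ge100$, and let $T$ be the convex hull of points $u^0,\dots,u^n\in\mathbb R^n$ with $\|u^i\|_1\le1.01n$. Then $\Pr(\delta\in T)\le e^{-n/20000}$.*

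**Proof** Write $w^\pm=\max\{\pm w,0\}$, and define

$$\psi(w)=w^+-5w^--2(w-1)^+,\qquad G_u(\delta)=\sup_{\lambda\ge0}\sum_j\psi(\lambda u_j\delta_j).$$

We claim that $\mathbb E\,G_u\le0.92$ for every $u$.

By symmetry, assume $u_1\ge\dots\ge u_n\ge0$. Let $X_j=1$ if $\delta_j=1$, and $X_j=-5$ otherwise. Let $S_i$ be the largest of the sums $X_i+\dots+X_l$, including the empty sum. The numbers $a_j=\min\{1,\lambda u_j\}$ are nonincreasing, so summation by parts gives

$$\sum_{j\ge i}\psi(\lambda u_j\delta_j)\le\sum_{j\ge i}a_jX_j\le a_iS_i.$$

In particular $G_u\le S_1$. Since $\mathbb E\,[0.51^{-X_j}]<1$, the maximal inequality for nonnegative supermartingales gives $\Pr(S_i\ge l)\le0.51^l$. Hence $\mathbb E\,S_1\le51/49$.

*Case 1* $u_2\le u_1/2$. On the event $\delta_1=\delta_2=1$, which has probability $\frac14$, the first two terms sum to at most $\frac32$ for every $\lambda$. There $G_u\le\frac32+S_3=S_1-\frac12$.

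*Case 2* $u_2>u_1/2$. Then $a_1\le2a_2$. Consider the event $\delta_1=1$, $\delta_2=-1$, $S_3\le3$, which has probability greater than $\frac18$. On it the sum is at most $a_1-5a_2+3a_3\le0$, so $G_u=0\le S_1-1$.

In both cases $\mathbb E\,G_u\le\frac{51}{49}-\frac18<0.92$, as claimed.

Now let $R(\delta)$ be the $\ell_1$ distance from $\delta$ to $T$, attained at the convex combination $\sum_i\lambda_iu^i$. Put $w_{ij}=\lambda_iu^i_j\delta_j$, $p_j=\sum_iw_{ij}^+$ and $q_j=\sum_iw_{ij}^-$. Then

$$R=\sum_j|p_j-q_j-1|,\qquad\sum_j(p_j+q_j)\le1.01n,$$

and so $2\sum_jq_j\le0.01n+R$. Moreover,

$$\sum_i\psi(w_{ij})\ge1-|p_j-1|-5q_j\ge1-|p_j-q_j-1|-6q_j.$$

Summing over $j$ gives $\sum_iG_{u^i}(\delta)\ge0.97n-4R(\delta)$. By the claim, $4\,\mathbb E\,R\ge0.05n-0.92$, so $\mathbb E\,R\ge0.01n$.

Flipping one component of $\delta$ changes $R$ by at most 2. The bounded differences inequality now gives $\Pr(R=0)\le\exp\big(-2(0.01n)^2/(4n)\big)=e^{-n/20000}$. □

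**Theorem 5.2** *Let $n\ge1000$ and $k\le2^{n/1000}$. With $H=\mathbb R^n$, every refutation of the box $0.995K$ has at least $e^{n/20000}$ cuts. Hence $N(n,0,k)=2^{\Theta(n)}$ in this range.*

**Proof** Put $l=\lceil n/1000\rceil\le n/500$, and let $\nu(y)<k\le2^l$. Start from a sign vector of $y$, and flip any subset of the $l$ components where $|y_j|$ is smallest. This gives $2^l$ facets with $\delta y\ge0.996\|y\|_1$. One of them is not violated, so $\|y\|_1\le n/(2\cdot0.996)$.

By (2.1), this bound holds for the vertices of every simplex of the refutation. After scaling by $2/0.995$, these simplices satisfy the hypothesis of Lemma 5.1 and cover $\{\pm1\}^n$. □

## 6 Conclusions

Our results describe how much enumeration can add to intersection cuts from the octahedron.

- No improvement in the ranking of facets can bring the worst-case number of cuts from simplex bases down to $2^n$, as long as each edge crosses less than a certain constant fraction of all facets.
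- For admissible cones, the worst case is $2^{\pm O(n)}\big(n/(\ln n\,\ln\ln n)\big)^{n/2}$, both without enumeration and with $2^{n-n/\ln\ln n}$ facets per edge.
- The upper bound uses cones formed from implied inequalities. We have not proved it for an algorithm confined to the cones of simplex bases.
- The lower bounds are asymptotic, and the matrices of Section 3 come from a probabilistic existence theorem. They do not cover cuts strengthened by the integrality of nonbasic variables, or cuts from the expanded octahedron of [5, Section 4]. Nor do they bear on the use of facet enumeration as a heuristic.

## References

[1] Averkov, G., Basu, A. and Paat, J. "Approximation of Corner Polyhedra with Families of Intersection Cuts." arXiv:1705.02015.

[2] Balas, E. "Intersection Cuts – A New Type of Cutting Planes for Integer Programming." *Operations Research, 19,* 1971, 19–39.

[3] Balas, E. "Ranking the Facets of the Octahedron." *Discrete Mathematics, 2,* 1972, 1–15.

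[4] Balas, E., Bowman, V.J., Glover, F. and Sommer, D. "An Intersection Cut from the Dual of the Unit Hypercube." *Operations Research, 19,* 1971, 40–44.

[5] Balas, E., Ceria, S., Dawande, M., Margot, F. and Pataki, G. "OCTANE: A New Heuristic for Pure 0–1 Programs." *Operations Research, 49,* 2001, 207–225. Statement numbers refer to the version of May 1999.

[6] Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. "A Simple Proof of the Restricted Isometry Property for Random Matrices." *Constructive Approximation, 28,* 2008, 253–263.

[7] Basu, A., Conforti, M., Di Summa, M. and Jiang, H. "Complexity of Branch-and-Bound and Cutting Planes in Mixed-Integer Optimization." arXiv:2003.05023.

[8] Bliss, A. and Su, F.E. "Lower Bounds for Simplicial Covers and Triangulations of Cubes." arXiv:math/0310142.

[9] Burdet, C.A. "Enumerative Inequalities in Integer Programming." *Mathematical Programming, 2,* 1972, 32–64.

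[10] Chvátal, V., Cook, W. and Hartmann, M. "On Cutting-Plane Proofs in Combinatorial Optimization." *Linear Algebra and its Applications, 114/115,* 1989, 455–499.

[11] Conforti, M., De Santis, M., Di Summa, M. and Rinaldi, F. "Scanning Integer Points with Lex-Inequalities: A Finite Cutting Plane Algorithm for Integer Programming with Linear Objective." arXiv:1811.02345.

[12] Cornuéjols, G. and Dawande, M. "A Class of Hard Small 0–1 Programs." *INFORMS Journal on Computing, 11,* 1999, 205–210.

[13] Edelsbrunner, H. and Seidel, R. "Voronoi Diagrams and Arrangements." *Discrete and Computational Geometry, 1,* 1986, 25–44.

[14] Foucart, S., Pajor, A., Rauhut, H. and Ullrich, T. "The Gelfand Widths of $\ell_p$-Balls for $0<p\le1$." *Journal of Complexity, 26,* 2010, 629–640.

[15] Foucart, S. and Rauhut, H. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.

[16] Garnaev, A.Yu. and Gluskin, E.D. "On Widths of the Euclidean Ball." *Soviet Mathematics Doklady, 30,* 1984, 200–204.

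[17] Glover, F. "Cut Search Methods in Integer Programming." *Mathematical Programming, 3,* 1972, 86–100.

[18] Jeroslow, R.G. "Trivial Integer Programs Unsolvable by Branch-and-Bound." *Mathematical Programming, 6,* 1974, 105–109.

[19] Kashin, B.S. "Diameters of Some Finite-Dimensional Sets and Classes of Smooth Functions." *Mathematics of the USSR-Izvestiya, 11,* 1977, 317–333.

[20] Montgomery-Smith, S.J. "The Distribution of Rademacher Sums." *Proceedings of the AMS, 109,* 1990, 517–522.

[21] Poirrier, L. and Yu, J. "On the Depth of Cutting Planes." arXiv:1903.05304.

[22] Spielman, D.A. and Srivastava, N. "An Elementary Proof of the Restricted Invertibility Theorem." *Israel Journal of Mathematics, 190,* 2012, 83–91.

[23] Vaaler, J.D. "A Geometric Inequality with Applications to Linear Forms." *Pacific Journal of Mathematics, 83,* 1979, 543–553.

[24] Vershynin, R. *High-Dimensional Probability.* Cambridge University Press, 2018.
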